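\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sint}{\mathtt{int}}
\newcommand{\spar}{\mathtt{par}}
\newcommand{\selem}{\mathtt{elem}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Inst}{\mathrm{Inst}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\NEXP}{\textup{\textsc{NExpTime}}}
\newcommand{\TOWER}{\textup{\textsc{Tower}}}

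\title{Parametric Instantiation for Stratified Arrays\\ with Strict Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study universal properties of integer arrays of any dimension. Quantified indices may be compared by $<$, $\neq$ and congruences, elements are subject to linear constraints, and the elements of one array may index another. We make two restrictions: no arithmetic is applied to quantified variables, and the sorts form a hierarchy of disjoint copies of $\Z$, each array mapping lower copies to a higher one. Finite ground instantiation is incomplete for these properties. We prove that their satisfiability is nevertheless decidable, and $h$-\NEXP-complete for every fixed number $h\geq 1$ of levels of indices.
\end{abstract}

\section{Introduction}

A common way to decide a universal formula modulo a theory is to replace it by finitely many ground instances, which are passed to an SMT solver. The best-known case is the array property fragment of Bradley, Manna and Sipma \cite{BMS}. Echenim and Peltier \cite{EP} turned this method into a general construction. A scheme for a \emph{base} theory (the indices) is combined with a scheme for a \emph{nesting} theory (the arrays and their elements), and the result can be nested again. Their main applications concern arrays whose indices and elements lie in separate copies of the integers, including multidimensional arrays and nested reads.

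Such methods are complete because all the indices can be collapsed onto finitely many representatives. A collapse can preserve a guard $x\leq y$, but it cannot preserve a \emph{strict} guard $x<y$ or $x\neq y$. Many ordinary properties need strict guards. For instance, the following formulae state that a table describes aligned and disjoint memory blocks, each of which is strictly sorted:
\begin{gather*}
\forall u.\ \mathit{ptr}(u)\equiv_8 0,\qquad
\forall u,v.\ u<v\Rightarrow \mathit{ptr}(u)+\mathit{len}(u)\leq \mathit{ptr}(v),\\
\forall u,x,y.\ \mathit{ptr}(u)\leq x<y<\mathit{ptr}(u)+\mathit{len}(u)\Rightarrow \mathit{mem}(x)<\mathit{mem}(y).
\end{gather*}
Injectivity, which \cite{EP} leaves out of scope, is another example. A better choice of ground terms does not help. No array indexed by $\Z$ is both strictly increasing and nonnegative, although every finite set of instances of this requirement is satisfiable. The difficulty is already present in \cite{EP}, where the guards can express strictness through parity (see Example~\ref{ex:noground}).

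In this paper we show that the whole hierarchy of nested integer arrays is decidable with strict guards. As in \cite{EP}, the sorts are disjoint copies of $\Z$, arrays go from lower sorts to a higher one, and no arithmetic is applied to quantified variables. With $h\geq1$ sorts of indices and numerals in binary, satisfiability is $h$-\NEXP-complete (Theorem~\ref{thm:main}). The proof has two parts.
\begin{enumerate}
\item We replace ground terms by terms with \emph{parameters}, which range over $(\N,<)$ and have no arithmetic. Finitely many such terms are enough to eliminate a sort of indices (Theorem~\ref{thm:inst}). This step does not depend on the theory of the elements.
\item What remains is a system of linear inequalities between unknown integer-valued functions of the parameters. We prove that if it has a solution, then it has one that is a linear combination of finitely many families of ``orders of magnitude'', and that such a solution can be found by integer programming (Theorem~\ref{thm:formal}).
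\end{enumerate}
We also determine the element theories to which decidability transfers (Theorem~\ref{thm:transfer}). The separation of the sorts cannot be dropped: sharing one constant between two of them makes the problem undecidable (Proposition~\ref{prop:share}).

\subsection*{Comparison with Related Work}

The terminating schemes of \cite{BMS,GM,HVW} exclude strict guards between quantified integer variables. Stratified signatures without arithmetic are studied in \cite{ARS}. Injectivity is treated in \cite{GNRZ} as a dedicated predicate, rather than through a general class of guards. The logic of \cite{HIV} permits strict guards and can even relate consecutive cells, which ours cannot. However, its arrays are one-dimensional and not nested, and its value constraints are difference constraints without disjunction.

Ramsey's theorem suffices to handle a strict order when the unknown functions have a \emph{finite} range. This is used for the Bernays--Sch\"onfinkel--Ramsey class with real constraints in \cite{Voigt}, and for infinite constraint systems in \cite{KKOT}. Orbit-finite linear programs \cite{GHL} have infinite ranges, but their indices are unordered and their solutions must be invariant under the permutations that fix some finite set. Our solutions need not have any symmetry.

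The closest results on the integers concern Ramsey quantifiers, which assert the existence of an infinite sequence whose increasing tuples all satisfy a formula. They can be eliminated in Presburger arithmetic \cite{SS,BGLZ} and in automatic structures \cite{Rubin}. In our terms this is the case of one-dimensional arrays without nesting. The witnesses of existential subformulae allowed in \cite{BGLZ} depend on two indices, but witnesses for different pairs cannot be compared. Theorem~\ref{thm:flat} extends the elimination for Presburger arithmetic to functions of any arity, with arbitrary linear constraints between their values. Our reduction needs this generality even for one-dimensional input arrays, because removing a level of nesting raises the arity.

Several tools are borrowed. Rapidly growing sequences serve as canonical solutions of Ramsey-type problems on sequences of reals in \cite{BM}, following Rosenthal. We use Gaifman's iterated ultrapowers \cite{Gaifman}, and Theorem~\ref{thm:formal} can be read as an equivariant form of Hahn's embedding theorem (see \cite{Fuchs}). The proof of Lemma~\ref{lem:weights} adapts Moore's filling argument for simplicial groups (see \cite{May}).

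\subsection*{Organization of the Paper}

Section~\ref{sec:prel} defines the fragment and recalls three classical facts. Section~\ref{sec:inst} presents the instantiation scheme and proves its completeness. Section~\ref{sec:flat} solves the sentences that remain after instantiation. Section~\ref{sec:appl} derives the decidability and complexity results, and Section~\ref{sec:disc} discusses their limits.

\section{Preliminaries}\label{sec:prel}

We write $[n]$ for $\{1,\dots,n\}$. If $X$ is linearly ordered, $X^{(n)}$ is the set of strictly increasing $n$-tuples over $X$, which we identify with $n$-element subsets. For $I\in X^{(n)}$ and $P\subseteq[n]$, the tuple $I|_P$ consists of the entries of $I$ at the positions in $P$. The \emph{order type} of a tuple records the result of comparing any two of its entries. We let $\exp_0(n)=n$ and $\exp_{s+1}(n)=2^{\exp_s(n)}$, so that $h$-\NEXP\ is nondeterministic time $\exp_h(n^{O(1)})$.

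\subsection{Syntax}

\begin{definition}\label{def:syntax}
Let $h\geq0$, and consider the sorts $\spar,\sint_1,\dots,\sint_{h+1}$.
\begin{itemize}
\item An \emph{array} of sort $\sint_s$ is a function symbol with values in $\sint_s$ whose arguments have sorts among $\spar,\sint_1,\dots,\sint_{s-1}$. A \emph{constant} is an array without arguments.
\item Variables have sorts among $\spar,\sint_1,\dots,\sint_h$. Those of sort $\spar$ are called \emph{parameters}.
\item A \emph{value term} of sort $\sint_s$ has the form $c_0+c_1f_1(\bar u_1)+\dots+c_nf_n(\bar u_n)$, where $n\geq0$, the $c_j$ are integers, the $f_j$ are arrays of sort $\sint_s$, and every argument is a variable or a value term of the appropriate sort.
\item An \emph{integer atom} is $u\leq v$ or $u\equiv_m v$, where $m\geq1$ and each of $u,v$ is a variable or a value term, both of the same sort $\sint_s$. The other atoms are the comparisons $i\leq j$ of parameters.
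\end{itemize}
A \emph{sentence of depth $h$} is the universal closure of a Boolean combination of atoms. It is \emph{plain} if the sort $\spar$ does not occur in it, and \emph{flat} if $h=0$.
\end{definition}

Negation is unrestricted, so $<$, $=$ and $\neq$ are available everywhere. Plain sentences are the intended inputs; parameters are introduced by the instantiation scheme. The formulae of the introduction form a plain sentence of depth~$2$, with $\mathit{ptr},\mathit{len}:\sint_1\to\sint_2$ and $\mathit{mem}:\sint_2\to\sint_3$.

Integers are written in binary. We denote the size of $\Phi$ by $|\Phi|$ and assume that $|\Phi|\geq h+2$. The \emph{width} of $\Phi$ is the least $w\geq2$ that bounds all arities and the number of variables of each sort.

An \emph{element theory} $\E$ is a nonempty class of structures for a signature with equality on a further sort $\selem$. A sentence \emph{over $\E$} may also contain arrays with values in $\selem$ and arguments among $\spar,\sint_1,\dots,\sint_h$. Its additional atoms are atomic formulae of $\E$ in which reads of these arrays are substituted for the variables. No element theory is present unless we say so.

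\subsection{Semantics}

Each sort $\sint_s$ is interpreted by the standard integers, $\spar$ by $(\N,<)$, and $\selem$ by a member of $\E$. Arrays are interpreted by arbitrary total functions.

Let $\sigma:\N\to\N$ be strictly increasing. \emph{Thinning} an interpretation by $\sigma$ means composing every array with $\sigma$ in each argument of sort $\spar$. Parameters are universally quantified and are only compared by order, so \emph{every thinning of a model is a model}. Thinning does not change the constants.

A tuple of natural numbers is determined by its order type and by the increasing list of its distinct entries. Hence an array whose arguments are all of sort $\spar$ amounts to finitely many independent functions, one for each order type. We call them its \emph{components}. A component $f$ is defined on $\N^{(r_f)}$ for some $r_f\geq0$.

\begin{definition}
A \emph{linear expression of length $n$}, in unknown functions $f:\N^{(r_f)}\to\Z$, has the form
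\[
L(I)=c+\sum_{f}\ \sum_{P\in[n]^{(r_f)}}c_{f,P}\,f(I|_P)\qquad(I\in\N^{(n)}),
\]
with integer coefficients. Its \emph{collapse} is the affine form $\bar L(z)=c+\sum_{f,P}c_{f,P}\,z_f$, which has one integer variable $z_f$ for each unknown.
\end{definition}

\subsection{Examples}

\begin{example}\label{ex:noground}
Let $a:\sint_1\to\sint_2$, and consider
\[
\forall x,y.\quad 0\leq a(x)\ \wedge\ \bigl(x\leq y\wedge x\not\equiv_2y\Rightarrow a(x)<a(y)\bigr).
\]
This sentence is unsatisfiable, since it implies $a(0)>a(-1)>a(-2)>\dots\geq0$. Every finite set of its ground instances is satisfied by $a(x)=x+c$ for a large~$c$.

The second conjunct can be written as two clauses with guards of the forms $x\leq y$, $x\equiv_2 0$ and $x\equiv_2 1$. The sentence therefore belongs to the theory of integer arrays of the research report \cite[Section 4.2.3]{EP}. Contrary to what is stated there, this theory has no complete and terminating ground instantiation procedure. The gap is in the base scheme of \cite[Section 4.1.1]{EP}, whose completeness proof omits the guards $x\leq y$. It does not concern the general combination theorem of that report.
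\end{example}

\begin{example}\label{ex:flat}
Each line below is a flat sentence, in which the parameters are quantified over all $i<j<l$:
\begin{align*}
&0\leq b(i,j)\leq a(i)\ \wedge\ b(i,j)\neq b(i,l),\\
&b(i,j)+b(j,l)=b(i,l)\ \wedge\ b(i,j)\equiv_2 1,\\
&0<2\,b(j,l)<b(i,l).
\end{align*}
The first is unsatisfiable, because it places infinitely many integers in $[0,a(0)]$; all its finite parts are satisfiable. The second fails by parity. The third is satisfied by $b(i,j)=3^{j-i}$ for $i<j$.
\end{example}

\subsection{Three Classical Facts}

A function $F$ on $\N^{(n)}$ is \emph{canonical} if there is a set $P\subseteq[n]$ such that $F(I)=F(J)$ holds exactly when $I|_P=J|_P$. It is constant if $P=\emptyset$, and has infinite range otherwise. Canonicity is preserved by thinning.

\begin{proposition}[Erd\H{o}s and Rado \cite{ER}]\label{prop:er}
Any finitely many functions on sets $\N^{(n)}$ can be made canonical by one thinning. In particular, those with finite range become constant.
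\end{proposition}

\begin{proposition}\label{prop:small}
There is a nondecreasing polynomial $p$ with the following property. Let $M\geq1$ and let $\ell_1,\dots,\ell_m$ be affine forms with integer coefficients, the total binary size of these data being at most $N$. For every integer vector $z$ there is an integer vector $z'\equiv z\pmod M$ such that, for all $j$, $\ell_j(z')$ has the sign of $\ell_j(z)$ and $|\ell_j(z')|\leq\min(|\ell_j(z)|,2^{p(N)})$.
\end{proposition}

\begin{proof}
Let $\varepsilon_j\in\{-1,0,1\}$ be the sign of $\ell_j(z)$. Write $z'=(z\bmod M)+M(v^+-v^-)$, and consider the equations $\ell_j(z')=\varepsilon_j(1+s_j)$ in natural unknowns $v^+,v^-,s$. They form a system $Ax=b$, of which $z$ provides a solution $x$. The vector $(x,1)$ is a sum of minimal nonzero natural solutions of the homogeneous system with matrix $(A\mid -b)$, and one summand has the form $(x',1)$. Thus $Ax'=b$ and $x'\leq x$. By Pottier's bound \cite{Pottier}, the entries of a minimal solution are at most $(1+\alpha)^m$, where $\alpha$ is the largest sum of the absolute values in a row of the matrix. So $x'$ yields the required $z'$.
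\end{proof}

Let $\Aut(\Q)$ be the group of increasing bijections of $\Q$, acting on some set. A finite set $T\subseteq\Q$ \emph{supports} an element $\gamma$ of this set if every $g\in\Aut(\Q)$ that fixes $T$ pointwise also fixes $\gamma$.

\begin{proposition}[see \cite{BKL}]\label{prop:supp}
If $\gamma$ has a finite support, then it has a least finite support, denoted by $\supp(\gamma)$.
\end{proposition}

It follows that $\supp(g\gamma)=g(\supp(\gamma))$. An increasing map that preserves a finite set fixes it pointwise. Hence $\supp$ is a bijection from the orbit of $\gamma$ onto $\Q^{(r)}$, where $r=|\supp(\gamma)|$.

\section{Parametric Instantiation}\label{sec:inst}

Throughout this section, $\Phi$ is a sentence of depth $h\geq1$, possibly over an element theory. We denote its matrix by $\varphi$ and its parameters by $\bar\imath=(i_1,\dots,i_k)$, where $k\geq0$. Our aim is to remove the sort $\sint_1$.

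\subsection{Definition}

The \emph{base terms} of $\Phi$ are $0$ and the value terms of sort $\sint_1$ that occur as an argument or as a side of an atom. Arrays of sort $\sint_1$ only have parameters as arguments, so we can write every base term as $t(\bar\imath)$.

Take two base terms $t,t'$, possibly equal, and fix an order type for a tuple $(\bar\imath,\bar\jmath)$ of length $2k$. Then $t'(\bar\jmath)-t(\bar\imath)$, as a function of the distinct entries of $(\bar\imath,\bar\jmath)$, is a linear expression of length at most $2k$ in the components of the arrays. We call these expressions the \emph{differences} of $\Phi$.

Let $M$ be the product of the moduli in $\Phi$, and let $N$ be the total size of $M$ and of the collapses of all differences. We put $C=\max(M,2^{p(N)})$, with $p$ as in Proposition~\ref{prop:small}.

\begin{definition}
Let $e:\spar\to\sint_1$ be a new array. A \emph{pattern} is a term
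\[
t(\bar\jmath)+c+\varepsilon M e(l),
\]
where $t$ is a base term, $c$ is an integer with $|c|\leq C$, and $\varepsilon\in\{-1,0,1\}$. We regard it as a term in the $k+1$ parameters $\bar\jmath,l$. The sentence $\Inst(\Phi)$ is the universal closure of the conjunction of:
\begin{itemize}
\item the formula $0\leq e(l)\wedge(l<l'\Rightarrow e(l)<e(l'))$;
\item all formulae obtained from $\varphi$ by replacing each variable $x$ of sort $\sint_1$ by a pattern, written with $k+1$ new parameters reserved for $x$.
\end{itemize}
\end{definition}

Informally, the offsets $c$ fill the gaps of constant length between base terms, and the terms $Me(l)$ place arbitrarily many points in the other gaps.

\begin{example}
In Example~\ref{ex:noground}, the only base term is $0$, and $M=2$. For $l<l'$ the instances imply
\[
0\leq a(-2e(l'))<a(1-2e(l'))<a(-2e(l)).
\]
Thus they retain the infinite descent that finite sets of ground instances lose.
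\end{example}

\subsection{Completeness}

\begin{theorem}\label{thm:inst}
The sentences $\Phi$ and $\Inst(\Phi)$ are equisatisfiable. Moreover, the constants of sorts other than $\sint_1$ take the same tuples of values in the models of both.
\end{theorem}

The proof needs a way to extract a constant part from a function on increasing tuples. One would like to evaluate the function on the diagonal, where it is not defined. We first construct a substitute for the diagonal, which is also the main tool of Section~\ref{sec:flat}.

\subsubsection{Consistent Weights}

A \emph{weight of length $n$} on $X\subseteq\Q$ is a finite formal sum of tuples in $X^{(n)}$ with integer coefficients. Its \emph{mass} is the sum of the coefficients. Restriction and concatenation of tuples extend to weights by linearity, and so does the application of a function with values in an abelian group.

\begin{lemma}\label{lem:weights}
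On every nonempty open interval $X\subseteq\Q$ there are weights $W_0,W_1,\dots$ such that $W_n$ has length $n$ and mass $1$, and $W_n|_P=W_{|P|}$ for all $P\subseteq[n]$.
\end{lemma}

For instance, one can take $W_1=(2)$ and $W_2=(1,2)+(2,3)-(1,3)$.

\begin{proof}
Let $\partial_j$ delete the $j$-th entry of a tuple, so that $\partial_{i-1}\partial_j=\partial_j\partial_i$ for $i>j$. Let $W_0$ be the empty tuple. It suffices to construct, by induction on $n$, a weight $W_n$ with $\partial_jW_n=W_{n-1}$ for all $j\in[n]$.

We construct weights $Y_n,\dots,Y_0$ of length $n$ such that $\partial_iY_j=W_{n-1}$ for $j<i\leq n$, starting with $Y_n=0$. Given $Y_j$ with $j\geq1$, let $D=W_{n-1}-\partial_jY_j$. For $j<i\leq n$ we have
\[
\partial_{i-1}D=W_{n-2}-\partial_j\partial_iY_j=W_{n-2}-\partial_jW_{n-1}=0 .
\]
Let $s$ insert a new $j$-th entry into a tuple. If $j>1$, this entry is the $(j-1)$-th entry plus a fixed rational $\epsilon>0$. If $j=1$, it is a fixed point $q\in X$. Since $D$ is finite, we can choose $\epsilon$ or $q$ so that the tuples of $sD$ are increasing and lie in $X$.

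Clearly $\partial_jsD=D$. The inserted entry depends only on the entries before it, so $\partial_isD=s\partial_{i-1}D=0$ for $i>j$. Hence $Y_{j-1}=Y_j+sD$ has the required property. We take $W_n=Y_0$.
\end{proof}

\begin{lemma}\label{lem:const}
Let $m\geq0$, and fix a family of functions $f:\N^{(r_f)}\to\Z$ with $r_f\leq m$. There are integers $z_f$, with $z_f=f$ when $r_f=0$, such that every linear expression $L$ of length at most $m$ that is constant for these functions has the value $\bar L(z)$.
\end{lemma}

\begin{proof}
The weights $W_0,\dots,W_m$ involve finitely many rationals, which we move into $\N$ by an increasing map. Let $z_f=f(W_{r_f})$. If $L$ has length $n$ and is constant, then its value is $L(W_n)$, because $W_n$ has mass $1$. Furthermore, $L(W_n)=c+\sum c_{f,P}f(W_n|_P)=\bar L(z)$.
\end{proof}

\subsubsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
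A model of $\Phi$ becomes a model of $\Inst(\Phi)$ when we set $e(l)=l$. Conversely, let $\A$ be a model of $\Inst(\Phi)$. By Proposition~\ref{prop:er}, we may assume that every difference $\delta$ is canonical in $\A$, with a constant sign and a constant residue modulo $M$. We construct a model $\B$ of $\Phi$ in four steps.

\emph{Shrinking the constant differences.}
Apply Lemma~\ref{lem:const}, with $m=2k$, to the components that occur in the differences. This gives a vector $z$ such that $\delta^\A=\bar\delta(z)$ whenever $\delta^\A$ is constant. Apply Proposition~\ref{prop:small} to $z$ and to the collapses of these constant differences, and let $z'$ be the result.

If $\delta^\A$ is not constant, it depends injectively on a nonempty subtuple $I|_P$. Only finitely many such subtuples give $|\delta^\A(I)|\leq|\bar\delta(z')-\bar\delta(z)|$. We thin $\A$ by discarding an initial segment of $\N$ that contains them all. This does not alter the constant differences.

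We define the arrays of sort $\sint_1$ in $\B$ by $f^\B=f^\A+z'_f-z_f$, leaving the unused components unchanged. Then $\delta^\B=\delta^\A+\bar\delta(z')-\bar\delta(z)$. Therefore:
\begin{enumerate}
\item[(a)] $\delta^\B$ and $\delta^\A$ have the same constant sign and the same constant residue modulo $M$;
\item[(b)] if $\delta^\A$ is constant, then $|\delta^\B|\leq\min(|\delta^\A|,C)$.
\end{enumerate}

\emph{Stretching the other differences.}
For $c\geq1$, let $\beta(c)=(c\bmod M)+Me^\A(c)$. The function $\beta$ is positive and strictly increasing, and $\beta(c)\equiv c\pmod M$. There is a strictly increasing $\sigma:\N\to\N$ such that:
\begin{enumerate}
\item[(c)] if $\delta^\A$ is not constant, then $|\delta^\A(\sigma I)|\geq\beta(|\delta^\B(I)|)$ for all $I$.
\end{enumerate}
To see this, choose $\sigma(0),\sigma(1),\dots$ in turn. Both sides of (c) depend only on $I|_P$, where $P$ is the canonical set of $\delta^\A$. So there are finitely many conditions with $\max(I|_P)=n$. By injectivity, each of them excludes finitely many values of $\sigma(I|_P)$. They are all met if $\sigma(n)$ is large enough.

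\emph{Embedding the integers.}
Let $Z$ be the set of all values $t^\B(\bar\imath)$ of base terms, and define $\eta$ on $Z$ by
\[
\eta\bigl(t^\B(\bar\imath)\bigr)=t^\A(\sigma\bar\imath).
\]
By (a), $\eta$ is well defined and strictly increasing. It also preserves residues modulo $M$, because $0$ is a base term. We extend it to $\Z$ as follows.

Let $a<b$ be consecutive elements of $Z$. Choose $\delta$ and $I$ with $b-a=\delta^\B(I)$ and $\eta(b)-\eta(a)=\delta^\A(\sigma I)$. For $0<c<b-a$, put
\[
\eta(a+c)=\begin{cases}\eta(a)+c&\text{if $\delta^\A$ is constant,}\\ \eta(a)+\beta(c)&\text{otherwise.}\end{cases}
\]
These values are smaller than $\eta(b)$, by (b) and (c) respectively. If $Z$ has a greatest element $a$, put $\eta(a+c)=\eta(a)+\beta(c)$ for all $c\geq1$. If it has a least element $a$, put $\eta(a-c)=\eta(a)-\beta(c)$ for all $c\geq1$.

The resulting map $\eta:\Z\to\Z$ is strictly increasing and preserves residues modulo $M$. By (b) and the inequality $M\leq C$, each of its values is a value of a pattern in $\A$.

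\emph{Pulling back the other arrays.}
The interpretation $\B$ has the same element structure as $\A$. If $g$ is an array whose sort is not $\sint_1$, we define $g^\B$ by composing $g^\A$ with $\sigma$ in the arguments of sort $\spar$ and with $\eta$ in those of sort $\sint_1$. In particular, the constants of these sorts keep their values.

Let $\alpha$ be an assignment of the variables, and let $\alpha^*$ be obtained by applying $\sigma$ to the values of the parameters and $\eta$ to those of the variables of sort $\sint_1$. Consider a term that is an argument or a side of an atom. By induction, its value under $(\A,\alpha^*)$ is the image of its value under $(\B,\alpha)$ by $\sigma$, by $\eta$ or by the identity, according as its sort is $\spar$, $\sint_1$ or another one. So every atom has the same truth value in both cases.

Under $\alpha^*$, each variable of sort $\sint_1$ has the value of a pattern, and different variables have independent parameters in $\Inst(\Phi)$. Hence $\varphi$ holds under $(\A,\alpha^*)$, and therefore under $(\B,\alpha)$.
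\end{proof}

\subsection{Removing the Base Sort}

The sentence $\Inst(\Phi)$ has no variable of sort $\sint_1$, and every argument of this sort is a pattern applied to parameters. We remove these arguments by Ackermann's reduction.

Let $g$ be an array with $a\geq1$ arguments of sort $\sint_1$, listed first. For each tuple of patterns $\bar\tau=(\tau_1,\dots,\tau_a)$ we introduce an array $g_{\bar\tau}$. We replace every read $g(\tau_1(\bar\jmath_1),\dots,\tau_a(\bar\jmath_a),\bar u)$ by $g_{\bar\tau}(\bar\jmath_1,\dots,\bar\jmath_a,\bar u)$. For all $\bar\tau,\bar\tau'$ we add the axiom
\[
\bigwedge_{n=1}^a\tau_n(\bar\jmath_n)=\tau'_n(\bar\jmath\,'_n)\ \Rightarrow\
g_{\bar\tau}(\bar\jmath_1,\dots,\bar\jmath_a,\bar v)=g_{\bar\tau'}(\bar\jmath\,'_1,\dots,\bar\jmath\,'_a,\bar v),
\]
in which all displayed variables are distinct. Now no variable and no argument has sort $\sint_1$. We give the sort $\sint_{h+1}$ to the arrays and terms of sort $\sint_1$, and then lower the number of every integer sort by one. The result is denoted by $\Red(\Phi)$.

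\begin{lemma}\label{lem:red}
Let $\Phi$ have depth $h\geq1$, width $w$ and $k$ parameters. Then $\Red(\Phi)$ has depth $h-1$ and width at most $5w^2$, and it can be computed in time
\[
\exp_1\bigl((|\Phi|(k+2)^k)^{O(1)}\bigr).
\]
It is equisatisfiable with $\Phi$, with the same possible tuples of values for the constants that have sort $\sint_{h+1}$ in $\Phi$.
\end{lemma}

\begin{proof}
An interpretation of $g$ determines interpretations of the $g_{\bar\tau}$ that satisfy the axioms. Conversely, the axioms ensure that the $g_{\bar\tau}$ determine a function $g$ on the values of patterns, which we extend arbitrarily. The last assertion thus follows from Theorem~\ref{thm:inst}.

Different conjuncts can use the same variables. Each needs at most $2w(w+1)+w\leq5w^2$ parameters and at most $w$ variables of any other sort, and the arities are at most $w(w+1)$. There are at most $(|\Phi|+1)^2(k+2)^{4k}$ differences, so $\log C$ is polynomial in $|\Phi|(k+2)^k$. The number $G$ of patterns is at most $3(2C+1)(|\Phi|+1)$. Finally, there are at most $G^w$ instances and $|\Phi|G^{2w}$ axioms, each of size polynomial in $|\Phi|$ and $\log C$.
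\end{proof}

\section{Flat Sentences}\label{sec:flat}

After $h$ applications of Lemma~\ref{lem:red}, the sentence is flat. Example~\ref{ex:flat} shows that its satisfiability still cannot be tested on finite parts.

\subsection{Reduction to Linear Systems}

A \emph{system of length $k$} is a finite set of linear expressions of length $k$, called its \emph{rows}, in unknowns of arity at most $k$. A \emph{solution} interprets the unknowns so that $L(I)\geq0$ for every row $L$ and every $I\in\N^{(k)}$.

\begin{lemma}\label{lem:system}
Let $\Phi$ be a flat sentence with $k$ parameters, possibly over $\E$. A nondeterministic algorithm, running in time polynomial in $|\Phi|(k+2)^k$, produces a system $S$ of length $k$ and a flat sentence $\Psi$ over $\E$ without integer atoms, with the following property. The sentence $\Phi$ has a model with given values of the integer constants iff, for some output, $S$ has a solution with these values and $\Psi$ is satisfiable. If there is no element theory, $\Psi$ is absent.
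\end{lemma}

\begin{proof}
Every $k$-tuple of natural numbers has the form $(i_{\pi(1)},\dots,i_{\pi(k)})$ for some $I=(i_1,\dots,i_k)\in\N^{(k)}$ and some map $\pi:[k]\to[k]$. Take the conjunction over all $\pi$ of the corresponding instances of the matrix. Evaluate the comparisons of parameters, and write each read as a component applied to a subtuple of $I$. Then $\Phi$ states that the resulting formula holds for all $I\in\N^{(k)}$.

By Proposition~\ref{prop:er}, every model has a thinning in which the truth value of each atom does not depend on $I$. We guess these truth values, check that they satisfy the formula, and require the corresponding literals for all $I$.

The element literals, under the guard $i_1<\dots<i_k$, form $\Psi$. They share no unknown with the integer literals. An inequality or its negation is a row. A literal $L\equiv_m0$ becomes $0\leq L(I)-mq(I)\leq0$, and its negation becomes $1\leq L(I)-mq(I)\leq m-1$, where $q$ is a new unknown of arity $k$.
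\end{proof}

\subsection{Formal Solutions}

\begin{definition}
A \emph{scale} consists of finitely many symbols $\theta$, each with an arity $r_\theta\geq1$, and of a strict linear order $\prec$ on the expressions $\theta(T)$ with $T\in\Q^{(r_\theta)}$. These expressions are called \emph{magnitudes}. We require that:
\begin{enumerate}
\item[(S1)] $\prec$ is invariant under $\Aut(\Q)$;
\item[(S2)] $\max T<\max T'$ implies $\theta(T)\prec\theta'(T')$.
\end{enumerate}
\end{definition}

A linear combination of $1$ and of magnitudes is \emph{formally nonnegative} if it is zero or if its leading coefficient is positive, where $1$ precedes all magnitudes.

\begin{definition}
A \emph{formal solution} of a system of length $k$ consists of a scale and, for each unknown $f$, of an expression
\[
\hat f(I)=z_f+\sum_\theta\ \sum_{R\in[r_f]^{(r_\theta)}}u_{f,\theta,R}\;\theta(I|_R)
\]
with integer coefficients, such that $\hat L(1,\dots,k)$ is formally nonnegative for every row $L$. Here $\hat L$ is obtained from $L$ by replacing each $f$ by $\hat f$.
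\end{definition}

\begin{example}
The third sentence of Example~\ref{ex:flat} has the formal solution $\hat b(i,j)=\theta(i,j)$, where the magnitudes are ordered by increasing $j$ and then by decreasing $i$. The first sentence has none. Indeed, $\hat b(1,2)\neq\hat b(1,3)$ forces $\hat b(1,2)$ to contain a magnitude that involves $2$. By (S2), this magnitude exceeds everything in $\hat a(1)$.
\end{example}

\begin{theorem}\label{thm:formal}
A system of length $k$ with $m$ rows has a solution iff it has a formal solution whose scale has at most $m$ symbols, all of arity at most $k$. The values of the unknowns of arity $0$ are preserved in both directions.
\end{theorem}

To obtain a scale from a solution, we first place the solution in an ordered group on which $\Aut(\Q)$ acts.

\subsubsection{Orders of Magnitude}

Fix a nonprincipal ultrafilter $\U$ on $\N$. A property holds for \emph{almost all} $(i_1,\dots,i_n)\in\N^{(n)}$ if it holds for $\U$-almost all $i_1$, for $\U$-almost all $i_2$, and so on, in this order. This defines an ultrafilter on $\N^{(n)}$, and the notion is unaffected by adding unused arguments.

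Consider the symbols $F[J]$, where $F:\N^{(n)}\to\Z$ is any function and $J\in\Q^{(n)}$. The entries of $J$ serve as names for the arguments of $F$. Given $F[J]$ and $F'[J']$, we view both as functions of the arguments named by $J\cup J'$, in increasing order. We add them pointwise, compare them on almost all tuples, and identify them if they agree on almost all tuples. The result is a linearly ordered abelian group $H$ containing $\Z$, the iterated ultrapower of $\Z$ along $\Q$. The group $\Aut(\Q)$ acts on $H$ by order-preserving automorphisms, through $g\cdot F[J]=F[gJ]$.

Let $\cl(y)$ denote the Archimedean class of $y\in H$. Thus $\cl(y)\leq\cl(y')$ iff $|y|\leq n|y'|$ for some $n\in\N$. The action of $\Aut(\Q)$ passes to the classes, and $J$ supports $\cl(F[J])$.

\begin{lemma}\label{lem:top}
Let $y,y'\in H\setminus\Z$, and let $T$ and $T'$ be the least supports of their classes. Then $\cl(y)>\cl(1)$ and $T\neq\emptyset$. If $\max T<\max T'$, then $\cl(y)<\cl(y')$.
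\end{lemma}

\begin{proof}
For $q\in\Q$, let $H_q$ be the subgroup of the elements that can be written $F[J]$ with $J\subseteq(-\infty,q]$. We first show that $H_q$ is convex. Suppose that $0\leq F[J]\leq F'[J']$ with $J'\subseteq(-\infty,q]$. After adding unused arguments, $J'$ is an initial segment of $J$. For almost all $I'$, the inequalities $0\leq F(I',I'')\leq F'(I')$ hold for almost all $I''$. For such an $I'$ there are finitely many possible values, so $F(I',I'')$ has a single value $F''(I')$ for almost all $I''$. Hence $F[J]=F''[J']\in H_q$. The same argument with $J'=\emptyset$ shows that $\Z$ is convex, so $\cl(y)>\cl(1)$.

Let $X=\{q\in\Q\mid y\in H_q\}$, and write $y=F[J]$. The set $X$ contains all large $q$. It contains no $q<\min J$. Otherwise, for some $F'$, we would have $F(I)=F'(I')$ for almost all $(I',I)$, and fixing a suitable $I'$ would give $y\in\Z$.

By convexity, $X$ depends only on $\cl(y)$. It is therefore invariant under all maps in $\Aut(\Q)$ that fix $T$ pointwise. Since $X$ is neither empty nor equal to $\Q$, we have $T\neq\emptyset$. These maps act transitively on $(\max T,\infty)$, so this interval is contained in $X$. Moreover, $q\in X$ implies $q\geq\max T$, because $T$ is the least support.

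Now take $q$ with $\max T<q<\max T'$. Then $y\in H_q$ and $y'\notin H_q$, and convexity gives $\cl(y)<\cl(y')$.
\end{proof}

Let $\gamma$ be the class of a nonzero element. The elements of class at most $\gamma$, modulo those of class less than $\gamma$, form an Archimedean group. By H\"older's theorem it embeds in $\R$ as an ordered group. Since $\R$ is divisible, the resulting map extends to a group homomorphism $\pi_\gamma:H\to\R$. We shall use that $\pi_\gamma$ vanishes on the elements of class less than $\gamma$, and is positive on the positive elements of class $\gamma$.

\begin{lemma}\label{lem:rigid}
Let $F:\N^{(n)}\to\Z$, $Q\subseteq[n]$ and $T\in\Q^{(|Q|)}$. Suppose that $F[J]$ is positive and has class $\gamma$ for all $J\in\Q^{(n)}$ with $J|_Q=T$. Then $\pi_\gamma(F[J])$ has the same value for all these $J$.
\end{lemma}

\begin{proof}
For two such tuples, let $\rho(J,J')=\pi_\gamma(F[J'])/\pi_\gamma(F[J])$. This positive number is the supremum of the fractions $a/b$, for positive integers $a,b$ such that $aF[J]\leq bF[J']$. It therefore depends only on the order type of $(J,J')$.

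Suppose that $J$ and $J'$ differ at exactly one position, and let $J''$ have an intermediate entry at this position. The pairs $(J,J'')$, $(J'',J')$ and $(J,J')$ have the same order type. So $\rho(J,J')=\rho(J,J')^2$, that is, $\rho(J,J')=1$.

In general, both $J$ and $J'$ can be transformed into their entrywise minimum by changing one entry at a time, from left to right. All intermediate tuples are increasing and have the subtuple $T$ at $Q$.
\end{proof}

\subsubsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Let $K=(1,\dots,k)$, and suppose first that a formal solution is given. Among the magnitudes $\theta(T)$ with $T\subseteq\N$, each has finitely many predecessors, by (S2). Number them $1,2,\dots$ in increasing order, and replace the $n$-th one by $B^n$, for an integer $B\geq2$. Each $\hat f$ becomes a function on $\N^{(r_f)}$. By (S1), $\hat L(I)$ has the same ordered list of coefficients as $\hat L(K)$, for all $I\in\N^{(k)}$. So its value is nonnegative as soon as $B$ exceeds the sum of the absolute values of these coefficients. A large $B$ thus gives a solution.

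Conversely, suppose that a solution is given. After thinning, every row is canonical. In $H$ we have
\[
L[J]=c+\sum_{f,P}c_{f,P}\,f[J|_P]\geq0\qquad(J\in\Q^{(k)}).
\]
If $L$ is constant, then $L[K]\in\Z$. Otherwise each value of $L$ is taken only on tuples with a prescribed entry. Thus $L[K]\notin\Z$, and in particular $L[K]>0$.

\emph{The scale.}
We introduce one symbol $\theta$ for each orbit that contains the class $\cl(L[K])$ of a nonconstant row $L$. By Proposition~\ref{prop:supp}, the members of this orbit are in bijection with their least supports. We identify $\theta(T)$ with the member whose least support is $T$, and order the magnitudes as classes. Condition (S1) is clear. Lemma~\ref{lem:top} gives $r_\theta\geq1$ and (S2). There are at most $m$ symbols. For a nonconstant row we have $\cl(L[K])=\theta(Q)$ for some $\theta$ and some $Q\subseteq[k]$, so the arities are at most $k$.

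\emph{The coefficients.}
We take the integers $z_f$ from Lemma~\ref{lem:const}. The coefficients $u_{f,\theta,R}$ are first chosen in $\R$, separately for each symbol $\theta$.

Let $r=r_\theta$, and choose rationals $a_1<b_1<\dots<a_r<b_r$. A \emph{corner} is a tuple in $\{a_1,b_1\}\times\dots\times\{a_r,b_r\}$. Different corners give different magnitudes. Let $T=(t_1,\dots,t_r)$ be the corner for which $\gamma=\theta(T)$ is greatest, and let $t'_j$ be the other element of $\{a_j,b_j\}$. Let $(W^0_n)_n,\dots,(W^r_n)_n$ be weights given by Lemma~\ref{lem:weights} on the intervals $(-\infty,a_1),(b_1,a_2),\dots,(b_r,\infty)$.

For $Q\in[n]^{(r)}$, let $n_0,\dots,n_r$ be the numbers of positions before, between and after the elements of $Q$. We define a weight of length $n$ by concatenation:
\[
V_{n,Q}=W^0_{n_0}\cdot\bigl((t_1)-(t'_1)\bigr)\cdot W^1_{n_1}\cdots\bigl((t_r)-(t'_r)\bigr)\cdot W^r_{n_r}.
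\]
This weight has mass $0$. Deleting a position in $Q$ turns it into $0$. Deleting any other position lowers one of the $n_j$ by one. Hence, for $P\subseteq[n]$,
\begin{equation}\label{eq:marg}
V_{n,Q}|_P=\begin{cases}V_{|P|,R}&\text{if }Q=P|_R,\\ 0&\text{if }Q\not\subseteq P.\end{cases}
\end{equation}
We set $u_{f,\theta,R}=\pi_\gamma(f[V_{r_f,R}])$.

\emph{Verification.}
Let $L$ be a row and let $Q\in[k]^{(r)}$. By (\ref{eq:marg}), the coefficient of $\theta(Q)$ in $\hat L(K)$ is
\begin{equation}\label{eq:coef}
\sum_{f,P,R\,:\ P|_R=Q}c_{f,P}\,u_{f,\theta,R}\ =\ \pi_\gamma\bigl(L[V_{k,Q}]\bigr).
\end{equation}
For every tuple $J$ in $V_{k,Q}$, the subtuple $J|_Q$ is a corner. So $\theta(J|_Q)\leq\gamma$, with equality only if $J|_Q=T$. Moreover, an element of $\Aut(\Q)$ that maps $K$ to $J$ maps $L[K]$ to $L[J]$ and $\theta(Q)$ to $\theta(J|_Q)$. We draw two conclusions.
\begin{itemize}
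\item If $\cl(L[K])<\theta(Q)$, then $\cl(L[J])<\gamma$ for every $J$ in $V_{k,Q}$. So (\ref{eq:coef}) is $0$.
\item If $\cl(L[K])=\theta(Q)$, then $\cl(L[J])=\theta(J|_Q)$ for all $J\in\Q^{(k)}$. Only the tuples with $J|_Q=T$ contribute to (\ref{eq:coef}). By Lemma~\ref{lem:rigid}, they all give the same positive value $\pi_\gamma(L[J])$. Their coefficients add up to the product of the masses of the $W^j_{n_j}$, which is $1$. So (\ref{eq:coef}) is positive.
\end{itemize}

Consequently, if $L$ is not constant, the leading magnitude of $\hat L(K)$ is $\cl(L[K])$, and its coefficient is positive. If $L$ is constant, then $\cl(L[K])\leq\cl(1)$ lies below all magnitudes. Thus $\hat L(K)=\bar L(z)$, which is the value of $L$ and is nonnegative.

The conditions on the $u_{f,\theta,R}$ that we have used are finitely many homogeneous linear equations and strict inequalities with integer coefficients. Since they have a real solution, they have a rational one, and hence an integer one. Together with the $z_f$, it forms a formal solution.
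\end{proof}

\subsection{The Decision Procedure}

\begin{theorem}\label{thm:flat}
The satisfiability of a flat sentence $\Phi$ with $k$ parameters can be decided in nondeterministic time polynomial in $|\Phi|(k+2)^k$. The set of tuples of values that its constants take in its models is effectively definable in Presburger arithmetic.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:system} produces a system, say with $m$ rows. We guess at most $m$ symbols of arity at most $k$, and a linear order on the magnitudes $\theta(T)$ with $T\subseteq[3k]$. There are at most $8^km$ such magnitudes. We check (S2), and check that the comparison of $\theta(T)$ with $\theta'(T')$ depends only on $\theta$, $\theta'$ and the order type of $(T,T')$. Any three magnitudes involve at most $3k$ rationals, so such an order extends uniquely to a scale. Every scale with these symbols arises in this way.

For each row $L$ we then guess the leading magnitude of $\hat L(1,\dots,k)$, or that it contains no magnitude. The conditions for a formal solution become an integer linear program in the $z_f$ and $u_{f,\theta,R}$. Its size is polynomial in $|\Phi|(k+2)^k$, and integer feasibility is in NP. The procedure is correct by Theorem~\ref{thm:formal}.

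For the second assertion, take the disjunction of these programs over all guesses, and existentially quantify all variables except those of the constants.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Nested Integer Arrays}

\begin{theorem}\label{thm:main}
Satisfiability is decidable for the sentences of Definition~\ref{def:syntax}. For every fixed $h\geq1$, it is $h$-\NEXP-complete for plain sentences of depth $h$. It is \TOWER-complete when the depth is part of the input.
\end{theorem}

Here \TOWER\ is the class of problems solvable in time bounded by a tower of exponentials of elementary height, taken with elementary reductions \cite{Schmitz}.

\begin{proof}
\emph{Upper bounds.}
Let $\Phi_0=\Phi$ and $\Phi_{s+1}=\Red(\Phi_s)$. The sentence $\Phi_h$ is flat and equisatisfiable with $\Phi$, and Theorem~\ref{thm:flat} decides it. Each step costs a bounded number of exponentials, so the problem is in \TOWER.

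Now fix $h$, and let $\Phi$ be plain and of size $n$. By Lemma~\ref{lem:red}, all the $\Phi_s$ have width polynomial in $n$. So all the factors $(k+2)^k$ are bounded by $\exp_1(n^{O(1)})$. In the first step $k=0$, and $\Phi_1$ is computed in time $\exp_1(n^{O(1)})$. By induction, $\Phi_s$ is computed in time $\exp_s(n^{O(1)})$. The final test takes nondeterministic time $\exp_h(n^{O(1)})$.

\emph{Lower bounds.}
Given $h,m\geq1$, we define the successor relation on an interval of length $\exp_h(m)$. For $s\leq h$ we use constants $n_s:\sint_s$ and $N_s:\sint_{h+1}$, and an array $d_s:\sint_s\to\sint_{h+1}$, with the axioms
\[
d_s(0)=0,\qquad d_s(n_s)=N_s,\qquad 0\leq x<y\leq n_s\Rightarrow d_s(x)<d_s(y).
\]
If $n_s$ and $N_s$ have the same nonnegative value, then $d_s$ is the identity on $[0,n_s]$. The formula
\[
\mathrm{Succ}_s(x,y)\ :=\ 0\leq x\leq y\leq n_s\ \wedge\ d_s(y)=d_s(x)+1
\]
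then defines the successor relation on this interval.

We assert $n_1=2^m$ and $N_1=2^m$, using binary numerals. For $s<h$ we add arrays $a_s:\sint_s\to\sint_{s+1}$ and $b_s:\sint_s\to\sint_{h+1}$, with the axioms
\begin{gather*}
a_s(0)=1,\qquad b_s(0)=1,\qquad n_{s+1}=a_s(n_s),\qquad N_{s+1}=b_s(n_s),\\
\mathrm{Succ}_s(x,y)\Rightarrow a_s(y)=2a_s(x)\wedge b_s(y)=2b_s(x).
\end{gather*}
These axioms are satisfiable. By induction on $s$, they force both $n_s$ and $N_s$ to have the value $\exp_s(m)$.

An array $\sint_h\times\sint_h\to\sint_{h+1}$ can now hold, on $[0,n_h]^2$, the computation table of a nondeterministic Turing machine. We may assume that the machine accepts at the left end of its tape and then idles. The usual conditions on the first row, the borders, the $2\times3$ windows and the accepting cell are universal formulae in $d_h$ and $\mathrm{Succ}_h$. The whole sentence is plain and has depth $h$. Its size is polynomial in $h$, $m$, the machine and its input. This proves both lower bounds.
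\end{proof}

Lemma~\ref{lem:red} and Theorem~\ref{thm:flat} also show that the arrays can be eliminated.

\begin{corollary}
For every sentence of depth $h$, the set of tuples of values that the constants of sort $\sint_{h+1}$ take in its models is effectively definable in Presburger arithmetic.
\end{corollary}

\subsection{Other Element Theories}

Section~\ref{sec:inst} makes no assumption on the elements. This yields a combination theorem in the spirit of \cite{EP}, with a condition that is necessary as well as sufficient.

\begin{theorem}\label{thm:transfer}
Let $\E$ be an element theory. If satisfiability is decidable for one of the following classes of sentences over $\E$, then it is decidable for all three:
\begin{enumerate}
\item the flat sentences without integer atoms;
\item the plain sentences of depth $1$;
\item all sentences, of any depth.
\end{enumerate}
\end{theorem}

\begin{proof}
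The first class reduces to the second: replace $\spar$ by $\sint_1$ and guard every variable by $0\leq x$. The second class is contained in the third. The third reduces to the first by Lemmas~\ref{lem:red} and~\ref{lem:system}, since the solvability of the system $S$ is decided as in Theorem~\ref{thm:flat}.
\end{proof}

\begin{corollary}
Satisfiability is decidable for sentences of any depth over the theory of pure equality. The same holds over the class of all models of the first-order theory of $(\Q,+,<,0,1)$, including the non-Archimedean ones.
\end{corollary}

\begin{proof}
Consider a flat sentence without integer atoms. In the first case, a model uses countably many elements, so we can replace $\selem$ by $\sint_1$ and apply Theorem~\ref{thm:flat}.

In the second case, by compactness, the sentence is satisfiable iff for every $n$ its instances with parameters below $n$ are satisfiable in $\Q$. We clear denominators separately for each $n$. Add a parameter $n$ and an integer array $d$ with $d(n)\geq1$. Replace each read $f(\bar\imath)$ by an integer read $f'(\bar\imath,n)$, and the symbol $1$ by $d(n)$. Finally, guard the original matrix by $i<n$ for every original parameter $i$. The result is an equisatisfiable flat sentence over the integers.
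\end{proof}

\subsection{Sharing a Constant between Two Sorts}

Arithmetic on quantified indices is known to cause undecidability \cite{BMS}. The other restriction of our fragment, the separation of the sorts, is needed as well. In \cite[Section 4.2.3]{EP} it is relaxed by letting a constant occur in two copies of the integers. With the guards allowed there, this is already too much.

\begin{proposition}\label{prop:share}
It is undecidable whether a plain sentence of depth $1$ has a model in which two given constants $n:\sint_1$ and $N:\sint_2$ have the same value. This holds for one-dimensional arrays, with guards that are conjunctions of atoms $x\leq y$, $x\equiv_20$, $x\equiv_21$, $0\leq x$ and $x\leq n$.
\end{proposition}

\begin{proof}
We assert $0\leq n$, $d(0)=0$, $d(n)=N$ and
\[
0\leq x\leq y\leq n\wedge x\not\equiv_2y\Rightarrow d(x)<d(y),
\]
the last formula being split into two clauses as in Example~\ref{ex:noground}. Consecutive integers have different parities. So if $n$ and $N$ are equal, then $d$ is the identity on $[0,n]$.

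Let three further arrays store the control state and the counters of a two-counter machine. We require the initial configuration at index $0$, a halting configuration at index $n$, and a step of the machine from $x$ to $y$ whenever $0\leq x\leq y\leq n$ and $d(y)=d(x)+1$. There is a model in which $n$ and $N$ are equal iff the machine halts.
\end{proof}

\section{Discussion}\label{sec:disc}

Strict guards rule out finite ground instantiation, but the hierarchic approach of \cite{EP} survives when the instances may contain ordered parameters. Each sort of indices can then be removed without any knowledge of the sorts above it, and the remaining flat problem is decidable for Presburger arithmetic. Each level costs exactly one exponential in the worst case.

Two questions are not addressed here. The first concerns nonlinear real elements, which are also considered in \cite{EP}. Theorem~\ref{thm:transfer} reduces this case to flat sentences, but our proof of Theorem~\ref{thm:formal} depends on linearity. The second concerns implementation. Every subset of the parametric instances is sound, so a solver could add patterns on demand, starting with small offsets. Theorem~\ref{thm:flat} shows that each resulting test is in NP as long as the number of parameters stays bounded. It remains to be seen whether few offsets and few parameters suffice for the verification conditions met in practice.

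\end{document}
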